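# Basket facets of the acyclic coloring polytope on general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper vertex coloring is *acyclic* if every cycle receives at least three colors. Braga and Marenco introduced the basket inequalities for the associated polytope, which are supported on an even induced cycle and a clique. They determined when these inequalities define facets if the graph consists of nothing else. We give necessary and sufficient conditions for every graph $G$ without isolated vertices, provided that the number of available colors exceeds the acyclic chromatic number $\chi_A(G)$. They amount to a minimality condition and a local rank condition. The latter is needed in general but is redundant in several cases, including graphs without induced 4-cycles. The conditions force the clique to have size $\chi_A(G)$, so we also introduce extended basket inequalities, which avoid this limitation. For one clique and sufficiently many additional colors, we characterize their facets by explicit size and adjacency conditions.

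**Mathematics Subject Classification.** 90C10, 90C57, 05C15.

**Keywords.** Acyclic coloring, facets, basket inequalities.

## 1. Introduction

A proper vertex coloring of a graph $G$ is *acyclic* if any two color classes together induce a forest. The least number of colors in such a coloring is the *acyclic chromatic number* $\chi_A(G)$. Deciding whether $\chi_A(G)\le 3$ is NP-complete [7]. Acyclic colorings are used in the estimation of sparse Hessian matrices [5].

Braga, Delle Donne and Marenco [2] began the polyhedral study of the problem with six families of facets supported on even cycles, and the disjunctive rank of such inequalities was examined in [3]. Motivated by the usefulness of cliques in cutting-plane methods for ordinary coloring [8], Braga and Marenco [4] then introduced the *basket inequalities*. These involve an even induced cycle and a clique $K$ sharing an edge with it. Theorem 3.3 of [4] characterizes when they define facets if $G$ is exactly the union of the cycle and the clique. A version with several cliques and a sufficient condition for general graphs are stated there without proof. We know of no later work on these inequalities.

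We remove the restriction on the graph. Under the usual assumptions that $G$ has no isolated vertices and that more than $\chi_A(G)$ colors are available, we prove the following.

- Theorem 3.2 characterizes the facets in a family that contains all basket inequalities, with any number of cliques. Its main conditions are minimality and a rank condition on certain vertices close to the whole support.
- For baskets, the rank condition is redundant if $G$ has no induced 4-cycle. It is also redundant, in every graph, for a triangle on a cycle of length at least eight (Theorem 3.7). It cannot be dropped in general (Example 3.11).
- If every component of the rest of $G$ attaches to the cycle along a clique, a basket inequality with one clique defines a facet exactly when its color parameter and $|K|$ both equal $\chi_A(G)$ (Theorem 3.8). This case already contains [4, Thm. 3.3], and it shows that recognizing basket facets is NP-complete.
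- Basket inequalities never define facets when $\chi_A(G)>|K|$. We extend them by one term. With enough additional colors, and no edges between different cliques off the cycle, we characterize explicitly when the extension defines a facet, whatever the value of $\chi_A(G)$ (Theorem 3.13).

These results also correct the two unproved statements mentioned above (Remark 3.10).

Our proofs compare pairs of tight solutions, the standard method also used in [4]. The minimality condition is analogous to those for set covering facets [1, 6]. The idea of coloring the rest of the graph with a separate palette comes from [4].

Section 2 recalls the model. Section 3 contains the inequalities and the proofs, and Section 4 lists some open questions.

## 2. Integer programming formulation

Let $G=(V,E)$ have no isolated vertices, and let $\mathcal C$ be a set of colors. We assume throughout that $|\mathcal C|>\chi_A(G)$. The binary variable $x_{vc}$ indicates that vertex $v$ has color $c$, and the binary variable $w_c$ must equal 1 if $c$ is used. For $X\subseteq V$ and $\mathcal Y\subseteq\mathcal C$, write
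$$x(X,\mathcal Y)=\sum_{v\in X}\sum_{c\in\mathcal Y}x_{vc},\qquad w(\mathcal Y)=\sum_{c\in\mathcal Y}w_c .$$
We omit braces around singletons and identify cycles with their vertex sets. The model of [2] minimizes $w(\mathcal C)$ subject to
$$x(v,\mathcal C)=1\qquad (v\in V),\tag{2.1}$$
$$x_{uc}+x_{vc}\le w_c\qquad (uv\in E,\ c\in\mathcal C),\tag{2.2}$$
$$x(Z,\{c,c'\})\le |Z|-1\qquad (Z\text{ a cycle},\ c\ne c').\tag{2.3}$$
Let $P(G,\mathcal C)$ be the convex hull of its binary solutions.

**Theorem 2.1** ([3]; see [4, Thm. 2.1]). *If $|\mathcal C|>\chi_A(G)$, then (2.1) is a minimal system of equations for $P(G,\mathcal C)$.*

Each inequality below involves $w_d$ for all $d$ in a nonempty set $\mathcal D$. Its face is therefore a facet if and only if it is nonempty and every equation valid on it is a linear combination of (2.1) and the inequality taken at equality. In particular:

**(F)** If the face is a facet, every equation valid on it that involves no $w_d$, $d\in\mathcal D$, is a linear combination of (2.1).

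A *hole* is an induced cycle of length at least four. In a proper coloring, a shortest bichromatic cycle is a hole, and a vertex whose neighbors have distinct colors lies on no bichromatic cycle. Two distinct vertices are *linked* if they are adjacent or have two nonadjacent common neighbors.

An acyclic coloring remains acyclic if we permute the colors, or give an unused color to a subset of one color class. It also remains acyclic if we give an unused color to two unlinked vertices. Indeed, a new bichromatic cycle would be a 4-cycle through both of them and two common neighbors of equal color. We use these operations without further comment.

## 3. New valid inequalities and facets

### 3.1. Obstruction inequalities

**Definition 3.1.** Partition $\mathcal C$ into nonempty sets $\mathcal T,\mathcal R,\mathcal D$, and put $\mathcal A=\mathcal T\cup\mathcal R$. Let $U,W\subseteq V$ be disjoint, with $S=U\cup W\neq\emptyset$. In a coloring, a vertex is *misplaced* if it lies in $U$ and has a color in $\mathcal R$, or lies in $W$ and has a color in $\mathcal T$. The pair $(U,W)$ is an *obstruction* if every acyclic coloring of $G$ with colors from $\mathcal A$ has a misplaced vertex. Its *obstruction inequality* is
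$$x(U,\mathcal R)+x(W,\mathcal T)+w(\mathcal D)\ge 1.\tag{3.1}$$

Validity is immediate from the definition. A *witness* for $u\in S$ is an acyclic coloring with colors from $\mathcal A$ in which $u$ is the only misplaced vertex. The integer points of the face of (3.1) come from two types of colorings, which we call *tight*.

- *Type I:* witnesses.
- *Type II:* acyclic colorings with colors from $\mathcal A\cup\{d\}$, for some $d\in\mathcal D$, and with no misplaced vertex. Such a coloring necessarily uses $d$.

Unless stated otherwise, we represent a tight coloring by setting $w_c=1$ exactly for $c\in\mathcal A$ and for the used color of $\mathcal D$, if any. Tightness is preserved by permutations within $\mathcal T$, $\mathcal R$ or $\mathcal D$.

Call $v\in V$ *free* if, in some witness for some $u\in S\setminus\{v\}$, recoloring both $u$ and $v$ with one color of $\mathcal D$ gives an acyclic coloring. Let $B$ be the set of vertices that are not free. If every vertex of $S$ has a witness, then
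$$\text{each }v\in B\text{ is linked to every vertex of }S\setminus\{v\}.\tag{3.2}$$
The *trace* of a coloring is the vector with entries $x(v,\mathcal T)$ for $v\in B\setminus W$ and $x(v,\mathcal R)$ for $v\in B\setminus U$.

**Theorem 3.2.** *The obstruction inequality (3.1) defines a facet of $P(G,\mathcal C)$ if and only if*

(i) *$U$ and $W$ are both nonempty;*

(ii) *every vertex of $S$ has a witness;*

(iii) *the traces of the tight colorings satisfy no nontrivial affine equation.*

Condition (ii) says that the obstruction is minimal under deletion of vertices. Condition (iii) is vacuous if $B=\emptyset$.

*Proof.* Let $F$ be the face of (3.1). The setting is symmetric under exchanging $(U,\mathcal T)$ with $(W,\mathcal R)$.

Suppose that $W=\emptyset$, and let $t\in\mathcal T$. If a witness omitted $t$, we could give $t$ to its misplaced vertex. If a type II coloring omitted $t$, we could replace its color from $\mathcal D$ by $t$. Both operations contradict the definition of an obstruction, so $w_t=1$ on $F$. If $u\in U$ has no witness, then $x(u,\mathcal R)=0$ on $F$. If (iii) fails, then $F$ satisfies a nontrivial equation involving only variables $x_{vc}$ with $c\in\mathcal A$. By (F) and symmetry, all three conditions are necessary.

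Now assume (i) and (ii), and let $\lambda x+\mu w=\lambda_0$ hold on $F$. Fix $d\in\mathcal D$. From a witness $\varphi$ for $u$ we obtain two colorings of type II:

- $\varphi'$, by recoloring $u$ with $d$;
- $\widehat\varphi$, by recoloring the whole color class of $u$ with $d$.

The second coloring leaves the color $\varphi(u)$ unused in all of $G$.

**Claim 1:** $\mu_c=0$ for $c\in\mathcal A$.

By (i), (ii) and a permutation of colors, some witness $\varphi$ has a misplaced vertex of color $c$. The coloring $\widehat\varphi$ gives a point of $F$ with either value of $w_c$.

**Claim 2:** For each $v$, the coefficient $\lambda_{vc}$ is constant over $c\in\mathcal R$ and constant over $c\in\mathcal T$.

By symmetry it suffices to treat $\mathcal R$. If $v\in U$ and $r\in\mathcal R$, take a witness $\varphi$ for $v$ with $\varphi(v)=r$. Comparing $\varphi$ and $\varphi'$ gives $\lambda_{vr}=\lambda_{vd}+\mu_d$.

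If $v\notin U$, take a witness $\varphi$ for some $u\in U$ and put $r=\varphi(u)$. Recoloring $v$ with $r$ in $\widehat\varphi$ gives another type II coloring, so
$$\lambda_{vr}=\lambda_{v\widehat\varphi(v)}.\tag{3.3}$$
Apply all permutations of $\mathcal R$ to $\varphi$. If $\widehat\varphi(v)\notin\mathcal R$, then (3.3) gives the same value to all $\lambda_{vr}$. Otherwise it equates the coefficients of any two colors of $\mathcal R$. This proves the claim.

Put $f_v=\lambda_{vt}-\lambda_{vd}$ for $t\in\mathcal T$, and $g_v=\lambda_{vr}-\lambda_{vd}$ for $r\in\mathcal R$. We have shown that $g_v=\mu_d$ on $U$ and, symmetrically, that $f_v=\mu_d$ on $W$. Equation (3.3) also gives the next claim.

**Claim 3:** If $v\notin S$ has a color of $\mathcal T$ in a witness for a vertex of $U$, then $f_v=g_v$.

**Claim 4:** If $v$ is free, then $f_v=0$ unless $v\in W$, and $g_v=0$ unless $v\in U$.

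Let the witness $\varphi$ for $u$ show that $v$ is free. By symmetry, assume that $u\in U$. Let $\varphi''$ arise from $\varphi'$ by recoloring $v$ with $d$. Both are of type II, so $\lambda_{v\varphi(v)}=\lambda_{vd}$. This proves the claim if $v\in S$. Together with Claim 3, it also proves it if $v\notin S$ and $\varphi(v)\in\mathcal T$.

In the remaining case, $v\notin S$, $\varphi(v)\in\mathcal R$ and $g_v=0$. Exchange $d$ with a color $t\in\mathcal T$ in both $\varphi'$ and $\varphi''$. Neither color occurs on $W$, so the resulting colorings are of type II. They differ only at $v$, whose colors are $\varphi(v)$ and $t$. Hence $f_v=g_v=0$, as claimed.

Consider the tight colorings that use no color of $\mathcal D\setminus\{d\}$. By the claims, (2.1) and equality in (3.1), they satisfy
$$\sum_{v\in B\setminus W}f_v\,x(v,\mathcal T)+\sum_{v\in B\setminus U}g_v\,x(v,\mathcal R)=\lambda_0-\mu_d-\sum_{v\in V}\lambda_{vd}.\tag{3.4}$$
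Every trace of a tight coloring occurs among them. Thus (iii) forces all coefficients on the left to vanish.

Consequently, for $c\in\mathcal A$, we have $\lambda_{vc}=\lambda_{vd}+\mu_d$ if $x_{vc}$ occurs in (3.1), and $\lambda_{vc}=\lambda_{vd}$ otherwise. This holds for every $d\in\mathcal D$. Each vertex has a color of the second kind, so $\beta_v=\lambda_{vd}$ does not depend on $d$. Since $S\ne\emptyset$, neither does $\alpha=\mu_d$. The given equation is therefore $\alpha$ times (3.1) at equality, plus the equations (2.1) with multipliers $\beta_v$. □

The following lemma lets us verify (iii) from a single coloring.

**Lemma 3.3.** *Assume (i) and (ii). Suppose that $S$ contains a free vertex, and that some witness $\varphi$ for a vertex of $U$ gives the vertices of $B\setminus S$ distinct colors of $\mathcal T$. Then (iii) holds.*

*Proof.* Suppose that an expression of the form of the left side of (3.4) is constant on the tight colorings. Claim 3 did not use (iii), so it gives $f_v=g_v$ on $B\setminus S$. Define $h_v=f_v$ on $B\setminus W$, $h_v=g_v$ on $B\cap W$, and $h_v=0$ outside $B$.

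If $I$ is the class of $d\in\mathcal D$ in a type II coloring that uses $d$, the expression has value $\sum_{v\notin I}h_v$. Hence $\sum_{v\in I}h_v$ is the same for all such classes. By (ii), every singleton of $S$ is such a class. Since $S$ contains a free vertex, the common sum is zero and $h$ vanishes on $S$.

For $v\in B\setminus S$, exchange $d$ and $\varphi(v)\in\mathcal T$ in $\varphi'$. The result is of type II, and its $d$-class meets $B\setminus S$ only in $v$. Thus $h_v=0$, and all coefficients vanish. □

### 3.2. Basket inequalities

We define the basket inequalities together with their extension, since the first two results apply to both.

**Definition 3.4.** A *basket* consists of an even hole $Z$ and cliques $K_1,\dots,K_q$, $q\ge1$, such that $|K_i\cap Z|=2$ and the sets $L_i=K_i\setminus Z$ are pairwise disjoint. Put
$$U=Z\setminus\bigcup_iK_i,\qquad W=\bigcup_iL_i,\qquad S=U\cup W,\qquad H=Z\cup W.$$
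Partition $\mathcal C$ into $\mathcal T,\mathcal R,\mathcal D,\mathcal E$, of which only $\mathcal E$ may be empty. Put $\mathcal A=\mathcal T\cup\mathcal R$ and $k=|\mathcal A|$, and assume that $|\mathcal T|=2$ and $k\le |K_i|$ for all $i$. The *extended basket inequality* is
$$x(U,\mathcal R)+x(W,\mathcal T)+x(H,\mathcal E)+w(\mathcal D)\ge1.\tag{3.5}$$
When $\mathcal E=\emptyset$, we call it a *basket inequality*.

For $\mathcal E=\emptyset$, the equations (2.1) turn (3.5) into
$$x(U,\mathcal T\cup\mathcal D)-x(W,\mathcal T)\le |U|-1+w(\mathcal D).$$
This is the basket inequality of [4] for $q=1$, and its basket cycle inequality for general $q$. That paper also allows $\mathcal R=\emptyset$. This choice never gives a facet: on the face $w(\mathcal D)\le1$, and the need for three colors forces $w(\mathcal T)=2$.

**Theorem 3.5.** *Inequality (3.5) is valid for $P(G,\mathcal C)$.*

*Proof.* Suppose that its left side vanishes at an integer point. Then $H$ is colored from $\mathcal A$ and has no misplaced vertex. Since $|L_i|\ge|\mathcal R|$, each $L_i$ uses all of $\mathcal R$, so $K_i\cap Z$ is colored from $\mathcal T$. The same holds for $U$. Thus $Z$ is bichromatic, a contradiction. □

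A vertex of $Z$ is *private* to $K_i$ if it belongs to $K_i$ and to no other $K_j$.

**Lemma 3.6.** *If (3.5) defines a facet, then*

(P1) *$|K_i|=k$ for all $i$;*

(P2) *$U\neq\emptyset$;*

(P3) *each $K_i$ has a private vertex;*

(P4) *no edge joins $L_i$ to $Z\setminus K_i$, for any $i$.*

*Proof.* If $|K_i|>k$, then $x(K_i,\mathcal E)+w(\mathcal D)\ge1$ is valid. Hence $x(W,\mathcal T)=0$ on the face, contrary to (F). This proves (P1).

Suppose that $U=\emptyset$, so that $q\ge2$. Fix $r\in\mathcal R$. By (F), the face has an integer point with $w_r=0$. At this point no $L_i$ is colored entirely from $\mathcal R$. If $w(\mathcal D)=0$, each $L_i$ therefore contributes to (3.5), and the left side is at least 2. If $w_d=1$ for some $d\in\mathcal D$, exchanging $d$ and $r$ in both $x$ and $w$ makes the left side zero. Both cases are impossible, which proves (P2).

Let $a\in L_i$. By (F), the face has an integer point at which $a$ has a color of $\mathcal T$. Then $H$ is colored from $\mathcal A$, and $a$ is the only misplaced vertex. As in Theorem 3.5, $U$ and all $K_j\cap Z$ with $j\ne i$ are colored from $\mathcal T$. The clique $K_i$ uses all of $\mathcal A$, so exactly one vertex $z\in K_i\cap Z$ has a color of $\mathcal R$. This vertex is private, which proves (P3).

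Finally, $(Z\setminus\{z\})\cup\{a\}$ is colored from $\mathcal T$ and so induces a forest. Thus $a$ has only one neighbor on the path $Z-z$, namely the other vertex of $K_i\cap Z$. This proves (P4). □

For the rest of this subsection, $\mathcal E=\emptyset$. By the proof of Theorem 3.5, $(U,W)$ is an obstruction.

**Theorem 3.7.** *A basket inequality defines a facet of $P(G,\mathcal C)$ if and only if $U\ne\emptyset$, every vertex of $S$ has a witness, and (iii) holds. These conditions imply $|K_i|=k=\chi_A(G)$ for all $i$. Condition (iii) may be omitted in each of the following cases:*

(a) *$G$ has no induced 4-cycle;*

(b) *$k=3$ and $U$ contains six consecutive vertices of $Z$;*

(c) *two vertices of $S$ are at distance at least five in $G$.*

*Proof.* The first assertion is Theorem 3.2. A witness gives $\chi_A(G)\le k\le|K_i|\le\chi_A(G)$, which proves the second. Now assume (i) and (ii).

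(a) Suppose that $S$ is a clique. A witness for a vertex of $W$ shows that $|U|\le|\mathcal T|$, and a witness for a vertex of $U$ shows that $|W|\le|\mathcal R|$. We could then permute $\mathcal A$ in any witness so that no vertex is misplaced, which is impossible.

Hence $S$ has two nonadjacent vertices. In $G$, linked vertices are adjacent, so these two vertices are free. By (3.2), each vertex of $B\setminus S$ is adjacent to all of $S$. As there is no induced 4-cycle, $B\setminus S$ is a clique. In a witness for a vertex of $U$, the set $L_1$ uses all of $\mathcal R$, so this clique receives distinct colors of $\mathcal T$. Lemma 3.3 applies.

(b) Write $\mathcal R=\{r\}$. In a witness for $u\in U$, every other vertex of color $r$ is free, since it lies in the class of $u$. In particular, the vertices of $W$ are free. By Lemma 3.3, it suffices to show that $B\setminus S=\emptyset$. Suppose that $v\in B\setminus S$. Then $v$ is linked to all of $U$ and has a color of $\mathcal T$ in every witness for a vertex of $U$.

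We first show that if $p,p',p''\in U$ are consecutive on $Z$, and a witness gives $v,p,p''$ the same color, then $v$ is adjacent to $p'$. The vertices $v$ and $p$ are linked and nonadjacent, so they have two common neighbors. These have different colors by acyclicity. As $k=3$, one of them, say $y$, has the color of $p'$. Likewise, $v$ and $p''$ have a common neighbor $y''$ of that color. The walk $p,y,v,y'',p''$ lies in a two-colored forest containing the path $p,p',p''$. Hence $p'\in\{y,y''\}$, as required.

Let $p_1,\dots,p_6\in U$ be consecutive. In a witness for $p_1$, the vertices $p_2,\dots,p_6$ alternate between the colors of $\mathcal T$. If $v$ had the color of $p_2,p_4,p_6$, it would be adjacent to $p_3$ and $p_5$, and $v,p_3,p_4,p_5$ would be a bichromatic cycle. So $v$ has the color of $p_3,p_5$ and is adjacent to $p_4$. Symmetrically, in a witness for $p_6$, the vertex $v$ has the color of $p_2,p_4$. This is a contradiction.

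(c) Linked vertices are at distance at most two, so (3.2) gives $B=\emptyset$. □

The next theorem gives a criterion that does not mention witnesses. Call a basket *induced* if every edge of $G[H]$ lies in $Z$ or in some $K_i$. The hypothesis of the theorem holds, for example, when $G$ is obtained from an induced basket by repeatedly gluing on arbitrary graphs along cliques.

**Theorem 3.8.** *Suppose that, for every component $X$ of $G-Z$, the set $N(X)$ of its neighbors in $Z$ is a clique, possibly empty. Then the basket inequality defines a facet of $P(G,\mathcal C)$ if and only if (P1)–(P3) hold and $\chi_A(G)=k$.*

*Proof.* Necessity follows from Lemma 3.6 and Theorem 3.7. For sufficiency, let $X_i$ be the component containing $L_i$. Then $N(X_i)=K_i\cap Z$. By (P3), these sets are distinct, so the components $X_i$ are distinct.

For $z\in Z$, define a coloring $\sigma_z$ of $H$ as follows. Give $z$ a color of $\mathcal R$, color the path $Z-z$ alternately from $\mathcal T$, and give $L_i$ the $k-2$ colors of $\mathcal A$ missing from $K_i\cap Z$. (For $q=1$, these colorings appear in [4].) If $z\in U$, it is the only misplaced vertex. If $z$ is private to $K_i$, there is exactly one misplaced vertex, and we may choose it to be any vertex of $L_i$.

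For each component $X$, the part of $X\cup N(X)$ colored so far is a clique, namely $N(X)$ or some $K_i$. Take an acyclic coloring of $G[X\cup N(X)]$ from $\mathcal A$, and permute its colors to agree with $\sigma_z$ on that clique. Since $N(X)$ is a clique, every hole meeting $X$ lies in $X\cup N(X)$. The only other hole is $Z$, which has three colors. The combined coloring is thus acyclic, and (ii) holds.

A vertex of $X_1$ and a vertex outside $X_1\cup N(X_1)$ are unlinked, since they are nonadjacent and their common neighbors lie in $N(X_1)$. Now $L_1\subseteq X_1$, while the nonempty set $U$ lies outside $X_1\cup N(X_1)$. By (3.2), $B\subseteq K_1\cap Z$. Hence all vertices of $S$ are free, and a witness for a vertex of $U$ gives $B$ distinct colors of $\mathcal T$. Lemma 3.3 and Theorem 3.2 finish the proof. □

If the basket is induced, then $Z$ is the only hole of $G[H]$, because the neighborhood there of each vertex of $W$ is a clique. Under (P1), the colorings $\sigma_z$ then show that $\chi_A(G[H])=k$. Taking $G=G[H]$ and $q=1$ in Theorem 3.8 recovers [4, Thm. 3.3].

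**Corollary 3.9.** *For $|\mathcal C|=|V|+1$, deciding whether a given basket inequality defines a facet is NP-complete, even if $q=1$, $k=3$ and $|Z|=4$.*

*Proof.* A list of $\dim P(G,\mathcal C)$ affinely independent integer points of the face is a certificate. For hardness, let $G$ be the disjoint union of a graph $G'$ without isolated vertices and an induced basket with $q=1$, $|Z|=4$ and $|K_1|=k=3$. By Theorem 3.8, the inequality defines a facet exactly when $\chi_A(G')\le3$. Deciding this is NP-complete [7]. □

**Remark 3.10.** Two statements made without proof in [4] need correction. The sufficient condition for general graphs that follows its Theorem 3.3 is met, with enough colors, by the disjoint union of a basket and a clique of size $|K_1|+1$. Theorem 3.7 shows that the inequality does not define a facet there. Also, [4, Thm. 3.6] needs the hypothesis $U\neq\emptyset$, by Lemma 3.6. Theorem 3.8 proves the corrected statement and also covers cliques that meet on the cycle.

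**Example 3.11.** Condition (iii) cannot be dropped for any $k\ge3$. Take an induced basket with $q=1$, $|K_1|=k$ and $|Z|=4$, so that $|S|=k$. Add vertices $v_1,v_2$, and join each of them to each $s\in S$ by $k+1$ paths of length two with new middle vertices.

Each $\sigma_z$ uses only $k-1$ colors on $S$. Give the missing color of $\mathcal A$ to $v_1$ and $v_2$, and color the middle vertices properly from $\mathcal A$. Every middle vertex has two differently colored neighbors, so no bichromatic cycle arises. Thus (i) and (ii) hold.

Now consider a tight coloring in which $v_1$ has color $d\in\mathcal D$. It uses at most $k+1$ colors. If some $v_j$ and $s\in S$ had the same color, two of their $k+1$ middle vertices would agree and create a bichromatic 4-cycle. So $S$ avoids the colors of $v_1$ and $v_2$. In particular, the edge $U$ uses all of $\mathcal T$ and the clique $W$ uses all of $\mathcal R$. This forces $v_2$ to have color $d$. By symmetry, $x(v_1,\mathcal D)=x(v_2,\mathcal D)$ on the face, which is therefore not a facet.

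### 3.3. Extended basket inequalities

The colors of $\mathcal E$ contribute to (3.5) only when used on $H$. They are therefore available for the rest of the graph, which removes the requirement $\chi_A(G)=k$.

Let $\rho$ be the least number of colors in an acyclic coloring of $G-H$ in which any two vertices with a common neighbor in $H$ have different colors. Then $\rho\le|V\setminus H|$. Greedily coloring the square of $G$ also gives $\rho\le\Delta^2+1$, where $\Delta$ is the maximum degree of $G$.

**Definition 3.12.** Let $Z_0$ be the set of vertices of $Z$ that lie in at most one $K_i$. A vertex $v\notin H$ *dominates* the basket if it is adjacent to all of $W$ and one of the following holds:

- $v$ is adjacent to all of $Z_0$;
- $v$ has exactly one non-neighbor $z$ in $Z_0$, and is adjacent to both neighbors of $z$ on $Z$.

For pairwise disjoint cliques, this says that $v$ is adjacent to all of $W$ and to all but at most one vertex of $Z$.

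**Theorem 3.13.** *Assume that $|\mathcal E|>\rho$ and that no edge joins two different sets $L_i$. Then (3.5) defines a facet of $P(G,\mathcal C)$ if and only if (P1)–(P4) hold and no vertex dominates the basket.*

*Proof.* Let $F$ be the face, and suppose first that it is a facet. Lemma 3.6 gives (P1)–(P4). Suppose that $v$ dominates the basket, and let $d\in\mathcal D$. By (F), some integer point of $F$ has $x_{vd}=1$, and at this point all terms of (3.5) other than $w_d$ vanish. Since $v$ is adjacent to all of $W$, each $L_i$ uses exactly the colors of $\mathcal R$. Hence $Z$ is colored from $\mathcal T\cup\{d\}$, and some $z\in Z$ has color $d$.

If $z$ belonged to two cliques $K_i,K_j$, it would form a bichromatic 4-cycle with $v$ and two equally colored vertices of $L_i$ and $L_j$. So every vertex of $Z$ with color $d$ is a non-neighbor of $v$ in $Z_0$. Thus $z$ is unique, and $v$ is adjacent to both its neighbors on $Z$. These are the ends of the two-colored path $Z-z$, which has an odd number of vertices. They therefore have the same color and form a bichromatic 4-cycle with $v$ and $z$, a contradiction.

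Conversely, assume the stated conditions. The basket is then induced. Let $\psi$ be a coloring of $G-H$ as in the definition of $\rho$, using $\rho$ colors of $\mathcal E$. We may apply any permutation of $\mathcal E$ to $\psi$.

**Claim 1:** Let $H'$ be $H$ or $H\cup\{v\}$, where $v\notin H$. An acyclic coloring of $G[H']$ that avoids the colors of $\psi$ remains acyclic when completed by $\psi$ outside $H'$.

A bichromatic cycle would alternate between $H'$ and its complement. It would contain at least two vertices of $H'$, and hence a vertex of $H$. The two neighbors of this vertex on the cycle would have the same color under $\psi$, which is excluded.

All colorings below are completed in this way. Let $\lambda x+\mu w=\lambda_0$ hold on $F$. By Theorem 3.8, the basket inequality defines a facet of $P(G[H],\mathcal A\cup\mathcal D)$. Its integer points extend to points of $F$ by Claim 1, using a fixed $\psi$ and $w_e=1$ for $e\in\mathcal E$. After subtracting multiples of (2.1) and of (3.5) at equality, we may therefore assume that
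$$\lambda_{vc}=0\quad\text{and}\quad\mu_c=0\qquad(v\in H,\ c\notin\mathcal E).\tag{3.6}$$

For $y\in H$ and $c\notin\mathcal A$, there is an acyclic coloring $\tau_{y,c}$ of $G[H]$ that gives $c$ to $y$, colors all other vertices from $\mathcal A$, and has no misplaced vertex. For $y\in W$, recolor $y$ in a witness on $G[H]$. For $y\in Z$, color $Z-y$ alternately from $\mathcal T$ and each $L_i$ from $\mathcal R$. Each $\tau_{y,c}$ extends to a point of $F$.

**Claim 2:** $\mu_e=0$ and $\lambda_{ye}=0$ for $e\in\mathcal E$ and $y\in H$.

Choose $\psi$ omitting $e$. A completed witness on $G[H]$ lies in $F$ with either value of $w_e$, so $\mu_e=0$. Comparing it with the completion of $\tau_{y,e}$ and using (3.6) gives $\lambda_{ye}=0$.

**Claim 3:** For $v\notin H$ and $d\in\mathcal D$, some type II coloring of $G[H]$ that uses $d$ remains acyclic when $v$ is added with color $d$.

Since $v$ does not dominate the basket, one of the following cases occurs.

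1. *$v$ has a non-neighbor $a\in W$.* Use $\tau_{a,d}$. The neighbors of $a$ have distinct colors, so $a$ lies on no bichromatic cycle. The only other vertex of color $d$ is $v$, so no such cycle uses $d$.

2. *$v$ is nonadjacent to some $z\in Z_0$ and to a neighbor of $z$ on $Z$.* Use $\tau_{z,d}$. The common neighbors of $v$ and $z$ in $H$ consist of at most one vertex of $Z$ and a subset of one $L_i$. Their colors are distinct, so there is no bichromatic 4-cycle through $v$ and $z$. No other new bichromatic cycle is possible.

3. *$v$ has two nonadjacent non-neighbors $z,z'\in Z_0$.* Give $z$ and $z'$ the color $d$, and color each $L_i$ from $\mathcal R$. The other vertices of $Z$ are even in number. Color them alternately from $\mathcal T$ in their cyclic order. The only hole $Z$ of $G[H]$ receives three colors, so this coloring is of type II. Each of $z,z'$ has neighbors with distinct colors, and we conclude as in case 1.

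**Claim 4:** For $v\notin H$, the coefficient $\lambda_{vc}$ does not depend on $c$.

Let $c$ be a color not used by $\psi$. Choose a tight coloring of $G[H]$ as follows:

- if $c\in\mathcal D$, take the coloring from Claim 3;
- if $c\in\mathcal A$, take $\widehat\varphi$, where $\varphi$ is a witness on $G[H]$ whose misplaced vertex has color $c$;
- if $c\in\mathcal E$, take any witness on $G[H]$.

In the last two cases, $c$ is unused on $H$. Complete the coloring by $\psi$. By Claim 1, recoloring $v$ with $c$ gives another point of $F$, so $\lambda_{vc}=\lambda_{v\psi(v)}$. Since $\psi$ omits a color of $\mathcal E$, permuting $\mathcal E$ lets $(\psi(v),c)$ be any ordered pair of distinct colors of $\mathcal E$. The claim follows.

By (3.6) and Claims 2 and 4, the remaining equation is a linear combination of (2.1). Hence $F$ is a facet. □

**Corollary 3.14.** *Let $|\mathcal C|\ge|V|$, $q=1$ and $|\mathcal D|=1$. Then (3.5) defines a facet of $P(G,\mathcal C)$ if and only if $|K_1|=k$, the basket is induced, and no vertex outside it is adjacent to all of $K_1\setminus Z$ and to at least $|Z|-1$ vertices of $Z$.*

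*Proof.* Since $|H|\ge k+2$, we have $|\mathcal E|\ge|V|-k-1>|V\setminus H|\ge\rho$. For $q=1$, conditions (P2) and (P3) always hold, and (P4) says that the basket is induced. Apply Theorem 3.13. □

## 4. Conclusions

We have characterized the basket facets of $P(G,\mathcal C)$ for all graphs without isolated vertices, whenever $|\mathcal C|>\chi_A(G)$. They occur only if the cliques have size $\chi_A(G)$, and recognizing them is NP-complete. The extended inequalities apply more widely. With at least $|V|$ colors, every induced, undominated basket with one clique of size at least three yields facets, and the criterion can be checked from adjacencies alone.

We have not determined when (3.5) defines a facet for $1\le|\mathcal E|\le\rho$, nor how to lift the variables of dominating vertices. The separation problem raised in [4] is also not addressed here, and it arises for the extended inequalities as well.
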